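# Existence and Optimality of Universal Confidence Sets for Nearly Optimal Solutions of Bounded Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence sets which, under every distribution of i.i.d. data, contain the nearly optimal solutions of a stochastic program and exclude all clearly suboptimal points. The integrands are bounded. Finitely many expectation constraints are allowed if they admit an exact penalty uniformly in the distribution. No convexity, compactness or uniform convergence is assumed. We prove that such sets exist with arbitrary accuracy if and only if a combinatorial dimension of the solution sets is finite. Whatever any method achieves is also achieved, up to an explicit loss, by relaxing the sample problem with twice as many observations. For a fixed constraint set we determine the best convergence rate and tail behavior at error probability $\alpha\le e^{-9}$, up to universal factors in the accuracy and the optimality level and up to a term of order $\log(1/\alpha)/n$. For sets which have to cover only the exact solutions we obtain necessary conditions, but no characterization.

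**Keywords:** stochastic programming, universal confidence sets, sample average approximation, shattering, minimax rate

**MSC2020:** 90C15, 62G15, 62C20, 68Q32

## 1 Introduction

Pflug [15] and Vogel [19] showed how to build confidence sets for the solutions of an optimization problem without knowing the distribution of any statistic. When the solution is not unique, the construction in [19] relaxes the approximate problem: it collects all points which are almost feasible and almost optimal. The analysis requires uniform convergence of the objective and constraint functions, with a known rate and tail function. In [19] this requirement is itself described as restrictive.

Three questions arise. For which problems do small confidence sets exist at all? Can another construction beat relaxation? What are the best rate and tail function? We answer them for bounded stochastic programs and for confidence sets which are valid under all distributions and also cover the nearly optimal points. Expectation constraints are admitted under a uniform exact penalty condition.

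The first answer is of Vapnik–Chervonenkis type. For a fixed constraint set, call distributions $Q_1,\dots,Q_d$ independent if for every $I\subset\{1,\dots,d\}$ some decision is $\kappa$-optimal for all $Q_i$ with $i\in I$ and $\varepsilon$-optimal for none of the others. Confidence sets of arbitrary accuracy exist if and only if for every $\varepsilon>0$ there is a $\kappa>0$ for which $d$ is bounded (Theorem 2). The same condition characterizes the problems for which all approximate solutions of the sample problem are consistent, uniformly in the distribution.

The second answer is that relaxation is universal. It reproduces the guarantee of any competitor from twice as many observations, at a constant multiple of the error probability (Theorem 1). For accuracies of the form $Kr+\varepsilon$ at optimality level $r$, the loss is a constant factor and a remainder. The remainder is of order $1/n$ for a fixed constraint set and of order $n^{-1/2}$ otherwise.

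The third answer concerns a fixed constraint set. The best rate and tail are given by a Rademacher average and a variance, both taken over nearly optimal points only (Theorems 3 and 4). No assumption on the remaining points is needed.

Uniform convergence itself is characterized in [18] and [1]. Shalev-Shwartz et al. [16] showed that it is not necessary for finding one good solution, and they characterized that task by stability; see also [14]. Ben-David et al. [4] showed that in general no dimension of finite character can be proved to characterize this task. Dimensions governing the worst empirical minimizer are known for multiclass classification [7] and realizable regression [2]. We are not aware of one for general stochastic programs. Local Rademacher averages give upper bounds in [3] and [12], and [12] contains inclusions between true and empirical sets of nearly optimal points. Those bounds use the complexity at all higher optimality levels or a star-shaped hull, and they do not compare with other methods. Takatsu and Kuchibhotla [17] cover individual solutions by sample splitting, and [10] treats optimal values of convex programs.

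Our proofs use the ghost sample of [18]. Running a procedure on a sample from the empirical distribution is an idea from [16], where it costs a squaring of the sample size. The partial resampling in Section 5 resembles the interpolation with biased signs in [11].

Section 2 fixes the model. Sections 3, 4 and 5 treat relaxation, existence and rates. Section 6 gives three examples.

## 2 Universal confidence sets

Let $E$ and $\Xi$ be Polish spaces. Let $f:E\times\Xi\to[0,1]$ and $g^1,\dots,g^m:E\times\Xi\to\mathbb R$ be Borel functions, where each $g^j(x,\cdot)$ takes values in an interval of length one. For a distribution $P$ on $\Xi$ we write $Ph=\int h\,dP$ and
$$F_P(x)=Pf(x,\cdot),\qquad G_P(x)=\max_j Pg^j(x,\cdot),\qquad \Phi(P)=\inf\{F_P(x):G_P(x)\le0\}.$$
Deterministic constraints are part of $E$. The case $m=0$, with $G_P\equiv-\infty$, is that of a *fixed constraint set*. Throughout we assume:

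**(EP)** There is an $L\ge0$ such that for every $P$ the problem is feasible and $\Phi(P)=\inf_{x}\{F_P(x)+L\max(G_P(x),0)\}$.

For $m=0$ this holds with $L=0$. It also holds for convex problems having a point $x_0$ with $g^j(x_0,z)\le-1/L$ for all $j$ and $z$.

We define the *defect* and the relaxed solution sets by
$$D(x,P)=\max\{F_P(x)-\Phi(P),\,G_P(x)\}\ge0,\qquad \Psi^r(P)=\{x:D(x,P)\le r\}.$$
Thus $\Psi^0(P)$ is the solution set, and $\Psi^r(P)\neq\emptyset$ for $r>0$. Constraint sets are a special case: take $f\equiv0$ and adjoin a point at which all $g^j$ vanish, so that (EP) holds with $L=0$. We measure accuracy by the defect. Growth conditions such as those in [19] turn bounds on the defect into bounds on distances.

With $\|P-Q\|=\sup_A|P(A)-Q(A)|$, condition (EP) gives
$$|\Phi(P)-\Phi(Q)|\le(1+L)\|P-Q\|,\qquad |D(x,P)-D(x,Q)|\le(2+L)\|P-Q\|.\tag{1}$$
Samples are i.i.d. unless stated otherwise. The empirical distribution of a sample $S$ of size $N$ is denoted by $P_S$ or $P_N$.

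Let $\varphi:[0,\infty]\to[0,\infty]$ be nondecreasing with $\varphi(r)\ge r$. We call $\varphi$ *$(n,\alpha)$-attainable* if there are sets $C^r$, computed from $n$ observations and possibly from auxiliary randomness, such that for every $P$
$$\Pr\{\Psi^r(P)\subset C^r\subset\Psi^{\varphi(r)}(P)\ \text{ for all } r\ge0\}\ge1-\alpha.\tag{2}$$
A single confidence set between $\Psi^\kappa(P)$ and $\Psi^\varepsilon(P)$ corresponds to $\varphi=\varepsilon$ on $[0,\kappa]$ and $\varphi=\infty$ elsewhere.

Events involving $C^r$ are assumed to be measurable. Probability spaces are complete, so the measurable projection and selection theorems cover the suprema and selections below. The letters $c,C$ denote positive universal constants.

**Lemma 1 (Coupling)** *Let $N\ge n$. Let $(Q_i)_{i\le N}$ and $(Q_i')_{i\le N}$ be exchangeable sequences of random distributions with $Q_i=Q_i'$ for $i\le n$. From $Q_1,\dots,Q_n$ and auxiliary randomness one can generate $T\in\Xi^n$ with the following property. Given the unordered collection of the $Q_i$, $T$ is a sample from $\frac1N\sum_iQ_i$, and the same holds for the $Q'_i$.*

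**Proof.** Draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,N\}$. Rename the distinct values $1,2,\dots$ in the order of their first appearance, obtaining $j_1,\dots,j_n\le n$. Draw $T_k$ from $Q_{j_k}$, independently for $k\le n$. By exchangeability, the joint law of the unordered collection and $(Q_{j_k})_{k\le n}$ does not change when the $j_k$ are replaced by the $i_k$. The same is true for the second sequence. □

## 3 Optimality of relaxation

Put $\delta_N=3/N$ if $m=0$. Otherwise put $\delta_N=(3+L)\eta_N$ with $\eta_N=\sqrt{\log(200(m+1))/(2N)}$.

**Theorem 1 (Inner and Outer Approximation by Relaxation)** *Assume (EP) and let $\varphi$ be $(n,\alpha)$-attainable. Let $N\ge2n$, $\psi=\varphi\circ\varphi$ and $\beta=(1+L)\psi(\delta_N)+\delta_N$. Then for every $P$, with probability at least $1-112\alpha$, the relations*
$$\Psi^r(P_N)\subset\Psi^{\psi(r)+\delta_N}(P),\qquad \Psi^r(P)\subset\Psi^{\psi(r+\beta)}(P_N)$$
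*hold for all $r\ge0$.*

**Proof.** We may assume $\alpha\le1/100$. Write $\delta=\delta_N$ and $\eta=\eta_N$.

Suppose that two samples of size $N$ from $P$ share $n$ observations. Apply Lemma 1 to their point masses and compute the sets $C^r$ from $T$. With probability at least $1-2\alpha$ the inclusions in (2) hold for both empirical distributions. In that case each of the two defect functions is bounded by $\varphi$ of the other.

Now let $S,S'$ be independent samples of size $N$. The first $n$ entries of $S$ and the last $N-n$ entries of $S'$ form a sample which shares at least $n$ observations with each of them. Hence, with probability at least $1-4\alpha$,
$$D(x,P_{S'})\le\psi(D(x,P_S))\quad\text{and}\quad D(x,P_S)\le\psi(D(x,P_{S'}))\qquad\text{for all }x.\tag{3}$$
Fix a value of $S$ for which (3) has conditional probability at least $1-4\alpha$, and take $x_1\in\Psi^\delta(P_S)$. This nonrandom point satisfies $\Pr\{D(x_1,P_{S'})\le\psi(\delta)\}\ge1-4\alpha$.

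We claim that for every fixed $x$ each of the events
$$D(x,P_{S'})\ge D(x,P)-\delta,\qquad D(x,P_{S'})\le D(x,P)+\beta\tag{4}$$
has probability at least $1/28$.

Let $m=0$. By Feige's inequality [8], a sum of independent nonnegative variables with means at most one is smaller than its mean plus one with probability at least $1/13$. So for $|h|\le1$ we have $P_{S'}h\le Ph+2/N$ with probability at least $1/13$. The choice $h=f(y,\cdot)-f(x,\cdot)$ with $y\in\Psi^{1/N}(P)$ gives the first event. For the second take $h=f(x,\cdot)-f(x_1,\cdot)$. Then $Ph\le D(x,P)$ and $D(x,P_{S'})=P_{S'}h+D(x_1,P_{S'})$. The second event therefore has probability at least $1/13-4\alpha\ge1/28$.

Let $m\ge1$. By Hoeffding's inequality, at a fixed point all $m+1$ sample means are within $\eta$ of their expectations with probability at least $0.99$. We use this at $x$, at $x_1$, and at a feasible $y$ with $F_P(y)\le\Phi(P)+\eta$. Inserting $y$ and $x_1$ into (EP), we find with probability at least $0.97-4\alpha$ that
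$$\Phi(P_{S'})\le\Phi(P)+(2+L)\eta,\qquad \Phi(P)\le\Phi(P_{S'})+(1+L)(\psi(\delta)+\eta),$$
and that both events in (4) occur. This proves the claim.

Suppose that $S$ violates one of the asserted inclusions at a point $x$. If the corresponding event in (4) occurs for this $x$, then (3) fails. So (3) fails with conditional probability at least $1/28$. Such samples $S$ have probability at most $28\cdot4\alpha$. □

**Corollary 1.1** *Assume (EP) and let $\varphi(r)=Kr+\varepsilon$, $K\ge1$, be $(n,\alpha)$-attainable. Put $K'=6(1+L)K^4$. Then for $N\ge2n$, with probability at least $1-112\alpha$,*
$$\Psi^r(P)\subset\Psi^{K'r}(P_N)\subset\Psi^{K'^2r}(P)\qquad\text{for all }r\ge\varepsilon+\delta_N.$$

**Proof.** Insert $\psi(s)\le K^2s+2K\varepsilon$ into Theorem 1. □

An inner approximation remains if the competitor covers only the exact solutions.

**Proposition 1 (Exact Solutions)** *Let $m=0$. Assume that a set computed from $n$ observations lies between $\Psi^0(P)$ and $\Psi^\varepsilon(P)$ with probability at least $1-\alpha$ for every $P$. Then every measurable selection $\hat x\in\Psi^0(P_{2n})$ satisfies $\mathbb E D(\hat x,P)\le2\varepsilon+4\alpha$.*

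**Proof.** Shuffle the sample $S$ before computing $\hat x$; this does not change the law of $\hat x$. Let $S'$ consist of the first half of $S$ and $n$ new observations. Lemma 1 and $D\le1$ give $\mathbb ED(\hat x,P_{S'})\le\varepsilon+2\alpha$. With $\mu=\mathbb E\Phi(P_{2n})\le\Phi(P)$, the left side equals $\frac12\mu+\frac12\mathbb EF_P(\hat x)-\mu$, which is at least $\frac12\mathbb ED(\hat x,P)$. □

## 4 Existence of universal confidence sets

For distributions $Q_1,\dots,Q_d$ and $\emptyset\ne J\subset\{1,\dots,d\}$ put $Q_J=|J|^{-1}\sum_{i\in J}Q_i$. We call the distributions *$(\kappa,\varepsilon)$-independent* if for every $I\subset\{1,\dots,d\}$ there is a point $x_I$ such that, for nonempty $J$,
$$x_I\in\Psi^\kappa(Q_J)\ \text{ if }J\subset I,\qquad x_I\notin\Psi^\varepsilon(Q_J)\ \text{ if }J\cap I=\emptyset .$$
Let $\dim(\kappa,\varepsilon)$ be the supremum of all such $d$. For $m=0$ it is enough to consider one-point sets $J$; see Corollary 2.1.

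In this section $o(1)$ denotes a term which tends to zero in probability, uniformly in $P$, as all sample sizes involved tend to infinity. Put $\mu_N=\mathbb E\Phi(P_N)$. We use three facts.

(F1) If $x$ is independent of a sample, its $m+1$ sample means equal their expectations up to $o(1)$.

(F2) If $x$ is computed from a shuffled copy of a sample, its means over a fixed subsample equal its means over the whole sample up to $o(1)$.

(F3) $\Phi(P_N)=\mu_N+o(1)$, $\ \mu_N\le\Phi(P)+o(1)$, and $\mu_M\le\mu_N+o(1)$ for $M\le N$.

(F1) and (F2) are Chebyshev's inequality for sampling with and without replacement. The first part of (F3) follows from (1) and the bounded differences inequality. For the other parts, insert a nearly optimal point for $P$, respectively $P_N$, into (EP) and use (F1), respectively (F2).

For a number $\mu$ put $D_\mu(x,Q)=\max\{F_Q(x)-\mu,G_Q(x)\}$.

**Lemma 2 (Independent Blocks)** *Fix $d$. Along a sequence $M\to\infty$ let $P$ and $\mu$, which may depend on $M$, satisfy $\mu_{jM}=\mu+o(1)$ for $j=1,\dots,d$. Assume that with probability tending to one there is an $x$ with*
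$$D_\mu(x,P_{dM})\le\kappa,\qquad D_\mu(x,P)\ge\varepsilon,$$
*or that the same holds with $P_{dM}$ and $P$ interchanged. Then $\dim(\kappa',\varepsilon')\ge d$ for all $\kappa'>\kappa$ and $\varepsilon'<\varepsilon$.*

**Proof.** Let $Q_1,\dots,Q_d$ be the empirical distributions of independent blocks of size $M$. For each $I$, complete the blocks with indices in $I$ by new observations to a sample $S_I$ of size $dM$. Choose $x_I$ as in the assumption from a shuffled copy of $S_I$.

By (F2) and (F1), the means of $x_I$ under $Q_i$ agree up to $o(1)$ with those under $P_{S_I}$ if $i\in I$, and with those under $P$ if $i\notin I$. By (F3), $\Phi(Q_J)=\mu+o(1)$. Hence
$$D(x_I,Q_J)=\begin{cases}D_\mu(x_I,P_{S_I})+o(1),&J\subset I,\\ D_\mu(x_I,P)+o(1),&J\cap I=\emptyset.\end{cases}$$
There are finitely many pairs $(I,J)$. So the $Q_i$ are $(\kappa',\varepsilon')$-independent with probability tending to one. In the interchanged case, replace $I$ by its complement. □

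**Theorem 2 (Existence)** *Assume (EP). The following conditions are equivalent.*

*(E1) For every $\varepsilon>0$ there are $\kappa>0$, $n$ and a set $C_n$ computed from $n$ observations such that, for all $P$ and all $x\in\Psi^\kappa(P)$,*
$$\Pr\{x\in C_n\}\ge3/4\quad\text{and}\quad\Pr\{C_n\subset\Psi^\varepsilon(P)\}\ge3/4 .$$

*(E2) For every $\varepsilon>0$ there are $\kappa,\kappa'>0$ such that*
$$\inf_P\Pr\{\Psi^\kappa(P)\subset\Psi^{\kappa'}(P_n)\subset\Psi^\varepsilon(P)\}\to1 .$$

*(E3) For every $\varepsilon>0$ there is a $\kappa>0$ such that $\inf_P\Pr\{\Psi^\kappa(P_n)\subset\Psi^\varepsilon(P)\}\to1$.*

*(E4) For every $\varepsilon>0$ there is a $\kappa>0$ such that $\dim(\kappa,\varepsilon)<\infty$.*

**Proof.** Clearly (E2) implies (E3). Put
$$b=\limsup_{N\to\infty}\ \sup_P\,(\Phi(P)-\mu_N).$$
By (F3), $b\ge0$, and $b=0$ implies $\Phi(P_N)=\Phi(P)+o(1)$.

*(E3) implies (E1).* Fix $\varepsilon$, take $\kappa$ from (E3), and fix $n$ for which the probability in (E3) is at least $0.9$ for all $P$. Apply Lemma 1 to a sample of size $N$ and choose $x\in\Psi^\kappa(P_T)$. Then $x\in\Psi^\varepsilon(P_N)$ with probability at least $0.9$. Moreover, $x$ is independent of all but $n$ of the observations. By (F1) and (EP), on this event
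$$\Phi(P)\le\Phi(P_N)+(1+L)\varepsilon+o(1)\qquad(N\to\infty).$$
By (F3), $b\le(1+L)\varepsilon$. Since $\varepsilon$ is arbitrary, $b=0$. Therefore $D(x,P_N)=D(x,P)+o(1)$ for every fixed $x$, at a rate which does not depend on $x$. For large $N$ the set $\Psi^\kappa(P_N)$ satisfies (E1) with $\kappa/2$ in place of $\kappa$.

*(E1) implies (E4).* Take $\kappa\le\varepsilon\le1$ and $n$ as in (E1), and put $k=\lceil(2+L)n/\varepsilon\rceil$. Suppose that $2k$ distributions are $(\kappa,2\varepsilon)$-independent. List their indices in random order. Let $J$ consist of the first $k$ indices, and $J'$ of the first $n$ and the last $k-n$. Compute $C_n$ from the sample $T$ of Lemma 1. With probability at least $1/2$ we have $x_J\in C_n\subset\Psi^\varepsilon(Q_{J'})$. Since $\|Q_{J'}-Q_{J'\setminus J}\|\le n/k$, (1) gives $D(x_J,Q_{J'\setminus J})\le2\varepsilon$. This contradicts independence, so
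$$\dim(\kappa,2\varepsilon)<2\lceil(2+L)n/\varepsilon\rceil.\tag{5}$$

*(E4) implies (E2).* We first show $b=0$. Suppose $b>0$ and fix $d$. Choose $N\to\infty$ and distributions $P$ with $\Phi(P)-\mu_N\to b$. Put $M=\lfloor N/d\rfloor$ and $\mu=\Phi(P)-b$. For $j\le d$, (F3) gives $\mu_{jM}\le\mu+o(1)$, and the definition of $b$ gives the reverse inequality.

A point $x\in\Psi^{1/M}(P_{dM})$ has $D_\mu(x,P_{dM})\le o(1)$. On the other hand, (EP) gives $D_\mu(x,P)\ge b/(1+L)$ for every $x$. By Lemma 2, $\dim(\kappa,b/(2+L))\ge d$ for every $\kappa>0$. As $d$ is arbitrary, this contradicts (E4).

Given $\varepsilon$, choose $\kappa>0$ and $d$ with $\dim(3\kappa,\varepsilon/3)<d$. We claim that
$$\Psi^\kappa(P_N)\subset\Psi^\varepsilon(P)\quad\text{and}\quad\Psi^\kappa(P)\subset\Psi^\varepsilon(P_N)\tag{6}$$
hold with probability tending to one, uniformly in $P$.

Suppose the first inclusion fails with probability bounded away from zero along a sequence of pairs $(N,P)$. Whenever it fails, the variable
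$$W=\sup_x\min\{\kappa-D(x,P_N),\ D(x,P)-\varepsilon\}$$
is nonnegative. Changing one observation changes $W$ by at most $(2+L)/N$. The bounded differences inequality therefore gives $W\ge-o(1)$. Discard fewer than $d$ observations so that the sample size becomes $dM$. Since $b=0$, Lemma 2 applies with $\mu=\Phi(P)$ and the parameters $2\kappa,\varepsilon/2$. It yields $\dim(3\kappa,\varepsilon/3)\ge d$, a contradiction.

The second inclusion follows in the same way with $P$ and $P_N$ interchanged. Applying (6) twice gives (E2). □

In [19], passing from inner to outer approximations without further conditions requires a unique solution. By Theorem 2, distribution-free inner approximation in the form (E3) always entails outer approximation.

**Corollary 2.1** *Let $m=0$. Then (E1)–(E4) hold if and only if for every $\varepsilon>0$ there are $\kappa>0$ and $d$ such that no distributions $Q_1,\dots,Q_d$ satisfy*
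$$\bigcap_{i\in I}\Psi^\kappa(Q_i)\ \setminus\ \bigcup_{i\notin I}\Psi^\varepsilon(Q_i)\ne\emptyset\qquad\text{for all }I\subset\{1,\dots,d\}.$$

**Proof.** $(\kappa,\varepsilon)$-independence implies the displayed property. Conversely, let $x_I$ belong to the displayed set. Since $D(x,\cdot)$ is convex, $D(x_I,Q_J)\le\kappa$ for $J\subset I$. For $J\cap I=\emptyset$,
$$D(x_I,Q_J)\ge F_{Q_J}(x_I)-F_{Q_J}(x_{\{1,\dots,d\}})>\varepsilon-\kappa .$$
So the distributions are $(\kappa,\varepsilon-\kappa)$-independent. In both conditions $\kappa$ may be decreased, and the equivalence follows. □

The proof of (5) also works for $\kappa=0$. Thus $\dim(0,\varepsilon)<\infty$ is necessary even if only exact solutions have to be covered. Condition (E4) is not necessary for that weaker task. To see this, let $\Xi=\mathbb N$, and let $E$ consist of a point with cost $0$ and of points $(k,B)$ with cost $\max\{1/k,\mathbf 1_B(z)\}$, where $k\in\mathbb N$ and $B$ is finite. The solution set is known in advance, but $\dim(\kappa,1/2)=\infty$ for all $\kappa>0$.

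## 5 Convergence rate and tail behavior

In this section $m=0$. Let $H_r(P)=\{f(x,\cdot)-f(y,\cdot):x,y\in\Psi^r(P)\}$. With independent random signs $\sigma_i$ we define
$$\rho_n(r)=\sup_{z\in\Xi^n}\mathbb E\sup_{h\in H_r(P_z)}\frac1n\sum_{i=1}^n\sigma_i\,(h(z_i)-P_zh),\qquad V(r)=\sup_P\sup_{h\in H_r(P)}\operatorname{Var}_Ph,$$
$$R_n(r,t)=\rho_n(r)+\sqrt{V(r)\,t/n},\qquad d_r(P,Q)=\sup_x\,|D(x,P)\wedge r-D(x,Q)\wedge r| .$$

The quantity $R_n(r,t)$ involves only nearly optimal points. In contrast, $d_r(P_n,P)$ is also large if a very bad point looks optimal on the sample. The next lemma makes such an error visible among the nearly optimal points of a mixture.

**Lemma 3 (Interpolation)** *Let $d_r(P,Q)>\gamma>0$ and $Q_p=(1-p)Q+pP$. Then there are $p\in(0,1)$, $x\in\Psi^r(Q_p)$ and $y\in\Psi^{\gamma/2}(Q_p)$ such that $h=f(x,\cdot)-f(y,\cdot)$ satisfies $p(1-p)|Ph-Qh|\ge\gamma/8$.*

**Proof.** By symmetry we may assume $D(x,Q)+\gamma<D(x,P)\wedge r$ for some $x$. The function $w(p)=D(x,Q_p)$ is convex and continuous. Choose $q\in(0,1)$ with $w(q)=w(0)+\gamma<r$. Then $w\le w(q)$ on $[0,q]$.

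Take $y\in\Psi^{\gamma/4}(Q_q)$ and put $s=Ph-Qh$. We have
$$qs=Q_qh-Qh\ge w(q)-\gamma/4-w(0)=3\gamma/4 .$$
Let $p=q-\gamma/(4s)$. Then $ps\ge\gamma/2$ and $(1-p)s\ge\gamma/4$, so $p(1-p)s\ge\gamma/8$. Finally $D(y,Q_p)=w(p)-Q_ph\le w(q)-Q_qh+\gamma/4\le\gamma/2$. □

**Theorem 3 (Localization at One Level)** *Let $m=0$. For all $P$, $n$, $r>0$ and $t\ge3$,*
$$\Pr\{d_r(P_n,P)>C\,(R_n(3r,t)+1/n)\}\le e^{-t}.$$

**Proof.** We prove the assertion for independent observations $Z_i$ with arbitrary laws $P^1,\dots,P^n$, where $P=\frac1n\sum_iP^i$ and $S=(Z_1,\dots,Z_n)$. Put $v=\sqrt{V(3r)/n}$ and $\gamma=C_0R_n(3r,t)+1/n$ with a large universal $C_0\ge160$.

If $\gamma+2/n\ge r/2$, then $d_r\le r\le6\gamma$ and we are done. So assume $\gamma+2/n<r/2$. We show
$$\Pr\{d_r(P_S,P)>\gamma\}\le e^{-t}\tag{7}$$
by induction on the number $l$ of laws $P^i$ which are not point masses. The case $l=0$ is trivial. Assume (7) whenever there are at most $l-1$ such laws. Conditioning on one observation changes the average law by at most $1/n$ in norm. Hence, by (1), every family with at most $l$ such laws satisfies
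$$\Pr\{d_r(P_S,P)>\gamma+2/n\}\le e^{-t}\le0.05 .\tag{8}$$

*Step 1: a rare event.* Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of $S$. Put
$$Y(S,U)=\sup_{0\le p\le1}\ \sup_{h\in H_{3r}(P_S)}\Big|\frac1n\sum_i(\mathbf 1\{U_i\le p\}-p)(h(Z_i)-P_Sh)\Big| .$$
Condition on $S$, and let $W=\sup_h\frac1n\sum_i\sigma_i(h(Z_i)-P_Sh)$ with $h\in H_{3r}(P_S)$. We symmetrize and apply Lévy's maximal inequality to the partial sums taken in the order of the $U_i$. For $\lambda>0$ this gives $\mathbb Ee^{\lambda Y}\le2\,\mathbb Ee^{2\lambda W}$.

The coefficient vectors in $W$ have Euclidean norm at most $v$. Concentration of Rademacher suprema [13, Theorem 4.7] therefore gives $\mathbb Ee^{2\lambda W}\le\exp(2\lambda\rho_n(3r)+C\lambda^2v^2)$. For large $C_0$, the event $\mathcal B=\{Y\ge\gamma/16\}$ has probability at most $e^{-t}/16$.

*Step 2: partial resampling.* Fix $S$ with $d_r(P_S,P)>\gamma$, and take $p,x,y,h$ from Lemma 3 with $Q=P_S$. Form $\tilde S$ by replacing $Z_i$ with a new draw from $P^i$ whenever $U_i\le p$.

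Given $S$, the entries $\tilde Z_i$ are independent with laws $(1-p)\delta_{Z_i}+pP^i$. These laws have average $Q_p$, and almost surely at most $l$ of them are not point masses. By (8), with conditional probability at least $0.95$ we have $d_r(P_{\tilde S},Q_p)<r/2$, and hence $D(y,P_{\tilde S})<r$.

Since $h\in H_r(Q_p)$, the variables
$$A=P_{\tilde S}h-Q_ph,\qquad B=\frac1n\sum_i(\mathbf 1\{U_i\le p\}-p)(h(\tilde Z_i)-Q_ph)$$
have conditional variances at most $v^2$. Their conditional means are $0$ and $p(1-p)(Ph-P_Sh)$. With conditional probability at least $0.92$ both lie within $5v$ of their means. If all these events occur, then
$$D(x,P_{\tilde S})=D(y,P_{\tilde S})+Q_ph+A\le2r+5v\le3r .$$
So $h\in H_{3r}(P_{\tilde S})$, and $Y(\tilde S,U)\ge|B|-|A|\ge\gamma/8-10v\ge\gamma/16$. Thus $(\tilde S,U)\in\mathcal B$ with conditional probability at least $1/2$.

*Step 3: the choice of $p$.* The value $p$ depends on $S$. To account for this, put
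$$M_p=\Pr\{\mathcal B\mid U,\ (Z_i)_{U_i>p}\},\qquad M^*=\max_pM_p ,$$
where the conditional probability is defined by integrating out the other observations. Given $U$, the $M_p$ form a martingale with at most $n+1$ terms as $p$ decreases. Doob's inequality yields $\Pr\{M^*\ge1/4\}\le4\Pr\mathcal B$.

By Step 2, $\mathbb E[M^*\mid S]\ge1/2$ whenever $d_r(P_S,P)>\gamma$, and then $\Pr\{M^*\ge1/4\mid S\}\ge1/4$. The probability in (7) is therefore at most $16\Pr\mathcal B\le e^{-t}$. □

Let $\gamma_n^*(r,t)$ be the infimum of all $\gamma$ for which the function with $\varphi(s)=s+\gamma$ for $s\le r$ and $\varphi(s)=\infty$ for $s>r$ is $(n,e^{-t})$-attainable. This is the best accuracy with which any method can enclose all the sets $\Psi^s(P)$, $0\le s\le r$.

**Theorem 4 (Optimal Rate and Tail Behavior)** *Let $m=0$. For all $n$, $r>0$ and $t\ge9$,*
$$c\min\{r,R_n(r/2,t)\}-\frac tn\ \le\ \min\{r,\gamma_n^*(r,t)\}\ \le\ C\Big(R_n(6r,t)+\frac1n\Big).$$
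*If the right side is smaller than $r$, it is attained by relaxed solution sets of the sample problem.*

**Proof.** Suppose $d_{2r}(P_n,P)\le\gamma<r/2$. Then $\Psi^s(P)\subset\Psi^{s+\gamma}(P_n)\subset\Psi^{s+2\gamma}(P)$ for all $s\le r$. So Theorem 3 gives the upper bound and the last assertion.

For the lower bound, let $\varphi(s)=s+\gamma$, $s\le2r$, be $(n,e^{-t})$-attainable. It suffices to prove
$$\min\{r,R_n(r,t)\}\le C(\gamma+t/n).$$
We may assume $\gamma+1/n\le r/20$.

First let $h\in H_r(P)$ with $\tau^2=\operatorname{Var}_Ph\ge t/n$. Put $\lambda=\sqrt{t/n}/(2\tau)\le1/2$ and $dP'=(1+\lambda(h-Ph))\,dP$. The Kullback–Leibler divergence of the $n$-fold products is at most $n\lambda^2\tau^2=t/4$. By the Bretagnolle–Huber inequality their common mass is at least $\frac12e^{-t/4}>2e^{-t}$.

So for some outcome the inclusions in (2) hold for both $P$ and $P'$. It follows that $|D(\cdot,P)-D(\cdot,P')|\le\gamma$ on $\Psi^r(P)$, and hence $\lambda\tau^2=P'h-Ph\le2\gamma$. Including the case $\tau^2<t/n$, we obtain $\sqrt{V(r)t/n}\le4\gamma+t/n$.

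Next put $N=2n$, and write $\|\cdot\|_H$ for the supremum norm over $H_r(P)$. By Theorem 1, with probability at least $1-112e^{-t}$,
$$-2\gamma-\delta_N\le D(x,P_N)-D(x,P)\le4\gamma+2\delta_N\qquad\text{for all }x\in\Psi^r(P).$$
Then $\|P_N-P\|_H\le u:=6\gamma+3\delta_N$. For an independent copy $P_N'$ we get $\Pr\{\|P_N-P_N'\|_H>2u\}\le1/24$.

The Hoffmann-Jørgensen inequality [13, Proposition 6.8] bounds the mean norm of a sum of independent symmetric terms by a constant times the sum of such a quantile and the mean of the largest term. Thus $\mathbb E\|P_N-P_N'\|_H\le C(\gamma+1/n)$.

Finally take $P=P_z$ with $z\in\Xi^n$. We may assume $n\ge2$, since $\rho_1=0$. Attach a random sign to each of the $N$ draws, and let $a_i$ be the sum of the signs of the draws with index $i$. The law of $(a_i)$ is invariant under changes of sign, and $\mathbb E|a_i|\ge2(1-1/n)^{2n-1}\ge1/4$. Two applications of Jensen's inequality give
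$$\mathbb E\|P_N-P_N'\|_H\ge\mathbb E\Big\|\frac1N\sum_ia_i(\delta_{z_i}-P_z)\Big\|_H\ge\frac18\,\mathbb E\Big\|\frac1n\sum_i\sigma_i(\delta_{z_i}-P_z)\Big\|_H .$$
Hence $\rho_n(r)\le C(\gamma+1/n)$. □

## 6 Examples

**A chance constraint.** Consider the constraint set $\{x:P(A_x)\ge p\}$, where $0<p<1$ and the $A_x$ are the sections of a Borel subset of $E\times\Xi$. If the sets $A_x$ shatter $d$ points, the corresponding point masses are $(0,p/2)$-independent. If the sets form a Vapnik–Chervonenkis class, uniform convergence [18] gives (E2). So confidence sets in the sense of Theorem 2 exist exactly for such classes. The chance constraint in [19], given by half-lines, is one of them.

Convexity does not suffice. Let $x\in\mathbb R^2$ be required to lie in a random convex polygon with probability at least $p$. Place $2^d$ points $x_I$ on a circle. The polygons $\operatorname{conv}\{x_I:i\in I\}$, $i\le d$, are shattered, so (E1) fails.

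**Strongly convex problems.** Let $m=0$ and let $E$ be a closed convex subset of a separable Hilbert space. Let $f(\cdot,z)$ be $\lambda$-strongly convex and $\Lambda$-Lipschitz. Two $\kappa$-optimal points for the same distribution have distance at most $\sqrt{8\kappa/\lambda}$. Applying this to $x_{\{1\}}$ and $x_{\{1,2\}}$, we find
$$\dim(\kappa,\varepsilon)\le1\qquad\text{if }\ \kappa+\Lambda\sqrt{8\kappa/\lambda}\le\varepsilon .$$
So (E1)–(E4) hold.

Nevertheless, uniform convergence can fail on every $\Psi^r(P)$ with $r>0$. Following [16], let $E$ be the unit ball of $\ell_2$ and $f(x,z)=\frac12(\|(z_jx_j)_j\|+\|x\|^2)$, where the $z_j\in\{0,1\}$ are independent fair coins. Almost surely some coordinate $j$ vanishes in all observations. For $r\le1$ the point $re_j$ is then $r$-optimal, and the sample underestimates its cost by $r/4$.

**Convex Lipschitz problems.** Let $m=0$, let $E$ be the unit ball of $\mathbb R^d$, and let $f(\cdot,z)$ be convex and $1$-Lipschitz. Fix $z\in\Xi^n$ and a minimizer $x^*$ of $F_{P_z}$. There are subgradients $u_i$ of $f(\cdot,z_i)$ at $x^*$ with $|u_i|\le1$ and $\sum_i\langle u_i,x-x^*\rangle\ge0$ on $E$. As in [6], split off the remainders
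$$b_i(x)=f(x,z_i)-f(x^*,z_i)-\langle u_i,x-x^*\rangle\ge0 .$$
They are $2$-Lipschitz, and their average is at most $r$ on $\Psi^r(P_z)$. On this set, therefore,
$$\frac1n\sum_i(b_i(x)-b_i(y))^2\le4r|x-y| .$$
Dudley's entropy bound [13] shows that they contribute at most $C\sqrt{rd/n}$ to $\rho_n(r)$. The linear parts contribute at most $2/\sqrt n$, and $V\le1$. By Theorem 3, for $t\ge3$ and with probability at least $1-e^{-t}$,
$$\Psi^r(P)\subset\Psi^{3r/2}(P_n)\subset\Psi^{2r}(P),\qquad r=C\big(d/n+\sqrt{t/n}\big).\tag{9}$$
The second inclusion was obtained in [6] with an additional logarithmic factor. For lower bounds on solutions of the sample problem see [9] and [5].

At a fixed small error probability, no method improves the order in (9) over this class, even if only exact solutions have to be covered. The term $n^{-1/2}$ is forced by linear objective functions and the usual two-point argument. For the term $d/n$ we adapt the construction in [9].

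Choose unit vectors $w_\tau$, $\tau\in\{\pm1\}^l$, with $l\ge cd$ and pairwise inner products at most $1/2$. Use a scenario with cost $0$, and scenarios $(i,s)$, $i\le l$, $s=\pm1$, with
$$f(x,(i,s))=\max\Big\{0,\ \max_{\tau:\,\tau_i\ne s}\langle w_\tau,x\rangle-\tfrac12\Big\}.$$
Let $P^\tau$ put mass $q=1/(10\max\{n,l\})$ on each $(i,\tau_i)$ and the rest on the first scenario. Then $D(w_\tau,P^{\tau'})$ equals $q/2$ times the Hamming distance of $\tau$ and $\tau'$.

Draw $\tau$ uniformly and take a sample from $P^\tau$. Obtain $\tau'$ by redrawing the unobserved coordinates. Given $\tau'$, the sample is one from $P^{\tau'}$. The expected Hamming distance is at least $0.45\,l$, so the distance is at least $l/4$ with probability greater than $1/4$. Consequently, a set which lies between $\Psi^0(P)$ and $\Psi^\varepsilon(P)$ with probability at least $7/8$ for all $P$ must have $\varepsilon\ge ql/8\ge c\min\{1,d/n\}$. The minimax accuracy for this class is thus of order $\min\{1,\ d/n+n^{-1/2}\}$.
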